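# Approximate Inference in Belief Networks Below and Above Effective Indegree One

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Stochastic simulation approximates an inference in time polynomial in the dependence value of a belief network, and hence exponential in the amount of evidence. We ask when this cost is necessary for binary networks of bounded indegree. The *effective indegree* of a node measures how many of its parents it passes information about. Let $\mathcal D^*$ be the dependence value after we omit uninstantiated nodes that have bounded dependence and effective indegree at most $\kappa$. When $\kappa<1$ and all nodes obey these bounds, we prove that ancestors at bounded depth determine the log-probability of *any* $m$ observations to within $\eta m$, for every fixed $\eta>0$. Assuming the subexponential algorithm for 3-SAT announced in 2026, we deduce, for $\kappa<1$ and every $\gamma>0$, a randomized approximation scheme whose run time is $(\mathcal D^*)^\gamma$ times a polynomial. Depth and outdegree are unrestricted. For $\kappa>1$ and indegree at least three, the best exponent of $\mathcal D^*$ tends to the exponent of circuit satisfiability as the dependence bound grows. There, likelihood weighting has the optimal exponent unless exhaustive search for circuits can be improved exponentially.**

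## I. Introduction

PROBABILISTIC INFERENCE in belief networks is NP-hard, both exactly [5] and approximately [7]. Dagum and Chavez [6] related the cost of approximation to the strength of the dependencies. They attached to each node the largest factor $\lambda_i$ by which its parents can change its distribution, and they gave an algorithm whose run time grows as the fourth power of the *dependence value* $\prod_i\lambda_i$. Their bound is polynomial only if almost all the $\lambda_i$ tend to one.

Dagum and Luby [8] later showed that a form of likelihood weighting needs a number of trials proportional to the product of the $\lambda_i$ over the observed and queried nodes alone. With $m$ such nodes and all $\lambda_i\le\lambda$, the cost is about $\lambda^m$. We know of no bound subexponential in $m$ for networks of arbitrary depth and outdegree, for any constant $\lambda>1$. High-temperature methods such as [3] must limit the number of children of a node. Without such a limit, repeated observations with two parents encode maximum cut, however close $\lambda$ is to one.

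In October 2026 the exponential time hypothesis was reported false [16]. A counting version [22] and parameterized applications [13] followed. These algorithms do not settle our question. Applied directly, they are subexponential in the size of the entire network, and a few observations can have the entire network as ancestors.

We show that the answer depends on a local quantity, the *effective indegree*. Below effective indegree one, inference reduces to 3-SAT instances of size linear in the amount of evidence, with subexponential overhead (Theorem 2). Above one, and with a large enough dependence bound, it has nearly the same exponent as satisfiability of general circuits (Theorem 7).

The results are simplest when every node has at most $k$ parents and $\lambda_i\le\lambda$. Put $\theta=(\lambda-1)/(\lambda+1)$. Corollary 10 states the following.

- If $k\theta^2<1$, a subexponential algorithm for 3-SAT gives approximate inference in time $2^{\gamma m}$ times a polynomial, for every $\gamma>0$. This covers, for example, every network with two parents per node and conditional probabilities in $[0.15,0.85]$.
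- If $k$ is odd and $k\theta^2>\pi/2$, the same run time would make circuit satisfiability subexponential in the number of inputs.

The condition $k\theta^2<1$ comes from the theory of noisy circuits. Evans and Schulman [10] proved that it forces mutual information to decay with depth, and Polyanskiy and Wu [17] extended their argument to belief networks. Those bounds concern typical behavior. They give no relative estimate for evidence of exponentially small probability, which can create long-range correlations in the posterior.

Our main step, Theorem 4, proves that the log-probability of every such event is nevertheless local. It uses no complexity assumption. We first carry the induction of [10], [17] over to a Rényi divergence. We then locate a range of depths across which the posterior hardly departs from the prior tables, by a pigeonhole argument in the spirit of entropy decrement [20]. Locality gives a coarse estimate, which we refine following an idea of Sinclair and Jerrum [18].

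## II. Background

Throughout, the network has binary nodes $X_1,\dots,X_n$ in topological order. Each node has at most $k$ parents and a rational table $p_i(a\mid u)$. The input length is $N$. An inference is a probability $\Pr[X=x\mid\xi]$, where $X$ is a set of nodes and $\Pr[\xi]>0$. The nodes of $X$ and $\xi$ are *instantiated*. Observed values are substituted into the tables of their children.

Logarithms are natural, KL denotes relative entropy, and $\mu_U$ is the marginal of $\mu$ on $U$. We compute logarithms, exponentials, and biased coins to polynomially many bits and do not track the negligible errors.

### A. Dependence Value

Let
$$\lambda_i=\max_{a,u,u'}\frac{p_i(a\mid u)}{p_i(a\mid u')},\qquad \theta_i=\frac{\lambda_i-1}{\lambda_i+1},$$
with $0/0=1$. We assume that every $\lambda_i$ is finite. A root has $\lambda_i=1$, whatever its prior. The dependence value is $\mathcal D_\xi=\prod_i\lambda_i$. In [6] the product is written over unobserved nodes. We include the observed nodes because their tables also enter the posterior.

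### B. Effective Indegree

For a distribution $\mu$ on the parent configurations of $X_i$, let $\mu p_i$ be the resulting distribution of $X_i$. Write $\chi^2(\mu\|\nu)=\sum\mu^2/\nu-1$.

*Definition:* The *effective indegree* $\kappa_i$ is the minimum of $\mathbb E|J|$ over random subsets $J$ of the parents such that
$$\chi^2(\mu p_i\|\nu p_i)\le \mathbb E_J\,\chi^2(\mu_J\|\nu_J)\quad\text{for all }\mu\ll\nu. \tag{1}$$

The full parent set satisfies (1), and the minimum is attained by compactness. In the terminology of [15], revealing $J$ and the values on $J$ is a less noisy channel than the table.

*Lemma 1:* (a) $\kappa_i\le k\theta_i^2$. (b) If $p_i$ is a mixture of tables, and the randomly chosen table reads only the parents in $J$, then $\kappa_i\le\mathbb E|J|$.

*Proof:* Part (b) follows from joint convexity and data processing for $\chi^2$.

For (a), suppose $\lambda=\lambda_i>1$, and let $l<h$ be the extreme values of $p_i(1\mid u)$. The table factors into three steps. First draw a bit with mean $(p_i(1\mid u)-l)/(h-l)$. Next flip it with probability $1/(\lambda+1)$. Finally output 1 with probability
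$$\frac{\lambda l-h}{\lambda-1}\quad\text{or}\quad\frac{\lambda h-l}{\lambda-1},$$
according as the bit is 0 or 1. Both numbers lie in $[0,1]$ by the definition of $\lambda$.

The middle step multiplies differences of means by $\theta_i$ and moves means toward $1/2$. It therefore contracts $\chi^2$ by $\theta_i^2$. Take $J$ to be all the parents with probability $\theta_i^2$, and empty otherwise. □

*Definition:* Fix $\Lambda\ge1$ and $\kappa>0$. A *$(k,\Lambda,\kappa)$-instance* is an inference together with a given set of *exempt* nodes. Each exempt node is uninstantiated and has $\lambda_i\le\Lambda$ and $\kappa_i\le\kappa$. The *reduced dependence value* is
$$\mathcal D^*=\prod_{i\text{ not exempt}}\lambda_i\le\mathcal D_\xi .$$

### C. Approximation Schemes and Satisfiability

A *randomized approximation scheme* (RAS) estimates the inference within a factor $1+\epsilon$ with probability at least $1-\delta$. Taking medians reduces the general case to constant $\delta$. Let $c(k,\Lambda,\kappa)$ be the infimum of the $c$ for which $(k,\Lambda,\kappa)$-instances have a RAS with run time $(\mathcal D^*)^c(N/\epsilon)^{O(1)}\log(2/\delta)$.

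We use one statement from [16], which is the negation of the randomized exponential time hypothesis.

> **(S)** For every $\alpha>0$, 3-SAT on $s$ variables has a bounded-error algorithm with run time $O(2^{\alpha s})$.

We have not checked its proof, and we mark every result that depends on it.

By the sparsification lemma [12], (S) extends to every fixed clause width. Dell and Lapinskas [9] prove that if every width has an $O(b^s)$ decision algorithm, where $1<b<2$, then every width has an $O(b'^s)$ randomized algorithm that counts solutions within a factor 2, for each $b'>b$. Thus (S) gives factor-2 counting for 3-SAT in time $O(2^{\alpha s})$ for every $\alpha>0$.

Let $\sigma\in[0,1]$ be the infimum of the $\alpha$ for which satisfiability of circuits with $r$ inputs and $S$ gates has a bounded-error algorithm with run time $2^{\alpha r}S^{O(1)}$. Statement (S) is not known to imply $\sigma<1$. The exhaustive-search hypothesis for CNF formulas of unbounded width, discussed in [23], implies $\sigma=1$ in its randomized form.

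## III. The Algorithm

In this section $k$, $\Lambda$, and $\kappa<1$ are fixed.

*Theorem 2:* Assume (S). For every $\gamma>0$, the $(k,\Lambda,\kappa)$-instances have a RAS with run time
$$O\big((\mathcal D^*)^\gamma (N/\epsilon)^{C}\log(2/\delta)\big).$$
Here $C$ is an absolute constant, and the implied constant depends on $k,\Lambda,\kappa,\gamma$. The same conclusion holds without (S) on any class of networks in which every $s$-node subgraph of the moral graph has treewidth $o(s)$.

The second case includes networks on a lattice of fixed dimension with arcs of bounded length.

### A. A Normal Form

It suffices to estimate $\Pr[X=x,\xi]$ and $\Pr[\xi]$ separately. Fix one of these two events. For each node that is not exempt, put
$$l_i(a)=\min_u p_i(a\mid u),\qquad \phi_i=\log\frac{p_i(x_i\mid u)}{l_i(x_i)}\in[0,w_i],\qquad w_i=\log\lambda_i .$$
If the event assigns the node a value $a$, replace the node by a root that is constantly $a$, and record the factor $l_i(a)$. Otherwise replace it by a root with prior proportional to $l_i$, and record the factor $l_i(0)+l_i(1)$. Exempt nodes keep their tables.

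Let $P$ be the distribution of the new network. The probability of the event is the product of the recorded factors and
$$Z=\mathbb E_P\,e^{\Phi},\qquad \Phi=\sum_i\phi_i,\qquad 0\le\Phi\le W:=\log\mathcal D^* . \tag{2}$$
Every node of $P$ has $\lambda_i\le\Lambda$ and $\kappa_i\le\kappa$. We call such a network *damped*.

### B. Decay of a Rényi Divergence

For $0<\beta<1$ and nonnegative measures $\mu,\nu$, define
$$H(\mu\|\nu)=\sum\mu^{1+\beta}\nu^{-\beta}.$$
A term is zero if $\mu=0$, and infinite if $\mu>0=\nu$. Inequality (1) implies
$$H(\mu p_i\|\nu p_i)\le\mathbb E_J\,H(\mu_J\|\nu_J). \tag{3}$$
Indeed, by homogeneity, (1) gives the corresponding inequality for $\sum\mu^2/\omega$ whenever $\mu\ll\omega$, with no normalization. Take $\omega=\mu+t\nu$ and integrate, using
$$x^{1+\beta}y^{-\beta}=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{x^2}{x+ty}\,t^{\beta-1}\,dt .$$
This use of an integral representation follows [4].

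Fix a damped network and a set of nodes $A_0$. Let $A_{j+1}$ consist of $A_j$ and its parents, so that $|A_j|\le(k+1)^j|A_0|$. The *depth* of a node is the least $j$ for which it lies in $A_j$. Depth need not be monotone in the topological order.

Choose $\beta$ so small that $s_0:=\Lambda^\beta\le2$ and $\rho:=\kappa s_0^k<1$.

*Lemma 3:* Let $j'=j+1+L$ with $L\ge0$, and let $T=A_{j+1}$. Let $R$ and $R'$ be distributions generated node by node in topological order, subject to two conditions.

1) Each node of $A_j$ follows the same rule in both, and this rule reads only earlier nodes of $T$.
2) Each node of $A_{j'}\setminus A_j$ follows its table in both.

The other nodes may follow arbitrary rules, different in $R$ and $R'$. Then
$$\log H(R_T\|R'_T)\le\rho^L|T| .$$

*Proof:* Put $g(s)=1+(\kappa/k)(s^k-1)$ and $s_{t+1}=g(s_t)$. For $1\le s\le s_0$ we have $0\le g(s)-1\le\rho(s-1)$. Hence $s_t$ is nonincreasing and $s_t\le1+\rho^t$. Convexity gives $\mathbb E\,s^{|J|}\le g(s)$ whenever $|J|\le k$ and $\mathbb E|J|\le\kappa$.

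Give each node of $A_j$ the weight $\omega_v=1$. Give a node of depth $i$, where $j<i\le j'$, the weight $\omega_v=s_{j'-i}$. Write $H(U)=H(R_U\|R'_U)$, and let $[t]$ be the first $t$ nodes. We prove by induction on $t$ that
$$H(U)\le\prod_{v\in U}\omega_v\quad\text{whenever}\quad T\cap[t]\subseteq U\subseteq A_{j'}\cap[t]. \tag{4}$$
The case $t=0$ is trivial, and so is the step when node $t$ is not in $U$. Otherwise call this node $v$, and let $U^-=U\setminus\{v\}$.

If $v\in A_j$, its common rule reads only $U^-$. Thus $H(U)=H(U^-)$.

If $v$ has depth $j'$, its conditional distribution given $U^-$ is an average of rows of its table, under both $R$ and $R'$. Two such averages have ratio at most $\Lambda$. Thus $H(U)\le\Lambda^\beta H(U^-)=\omega_vH(U^-)$.

Suppose that $v$ has depth $i$ with $j<i<j'$. For each configuration $y$ of $U^-$, apply (3) to the measures $R(y,\cdot)$ and $R'(y,\cdot)$ on the parent configurations of $v$. Summing over $y$ gives
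$$H(U)\le\mathbb E_J\,H(U^-\cup J).$$
Every parent has depth at most $i+1$, and so has weight at most $s_{j'-i-1}$. By induction, the right side is at most $g(s_{j'-i-1})\prod_{u\in U^-}\omega_u$. This proves (4).

Finally take $U=T$, in which every weight is at most $s_L\le1+\rho^L$. □

### C. Locality of Rare Events

Lemma 3 controls only a divergence of order slightly above one. We now pass to events of exponentially small probability.

*Theorem 4:* For every $\eta>0$ there is a depth $d=d(k,\Lambda,\kappa,\eta)$ with the following property. Let $|A_0|\le m$, and let $\Phi$ be a function of the nodes in $A_0$ with $0\le\Phi\le m$. Let $P$ and $P'$ be damped networks on the same ordered nodes, in which the nodes of $A_d$ have the same parents and tables. Then
$$\big|\log\mathbb E_P\,e^\Phi-\log\mathbb E_{P'}\,e^\Phi\big|\le\eta m .$$

*Proof:* Call the two expectations $Z$ and $Z'$, and let $Q=Pe^\Phi/Z$. Then
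$$\log Z=\mathbb E_Q\Phi-\mathrm{KL}(Q\|P),\qquad \mathrm{KL}(Q\|P)\le m. \tag{5}$$
For $v\in A_{j+1}$, let $q_v^j$ be the conditional distribution of $v$ under $Q$, given the earlier nodes of $A_{j+1}$. Define it arbitrarily on histories of probability zero. Put
$$C_j=\sum_{v\in A_j}\mathbb E_Q\log\frac{q^j_v}{p_v}.$$
The parents of $v\in A_j$ lie in $A_{j+1}$, so each term is an average of relative entropies. By convexity, it is at most the corresponding term conditioned on all earlier nodes. The chain rule now gives
$$0\le C_j\le\mathrm{KL}(Q\|P)\le m. \tag{6}$$

Let $\ell=\lceil4/(\beta\eta)\rceil$. Define $j_0=0$ and $j_{t+1}=j_t+1+L_t$, where $L_t$ is the least nonnegative integer with
$$\rho^{L_t}(k+1)^{j_t+1}\le\beta\eta/2 .$$
Set $d=j_\ell$. By (6), some consecutive pair $j=j_t$, $j'=j_{t+1}$ has $C_{j'}-C_j\le m/\ell$. Write $T=A_{j+1}$ and $T'=A_{j'+1}$.

We define two auxiliary distributions. Under $R$, the nodes of $A_j$ follow $q_v^j$, those of $A_{j'}\setminus A_j$ follow their tables, and those of $T'\setminus A_{j'}$ follow $q_v^{j'}$. The other nodes are constant. Under $R'$, the nodes of $A_j$ follow $q_v^j$, and all other nodes follow their tables in $P'$.

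The rules of $R$ on $T'$ read only nodes of $T'$, so $R_{T'}$ is their product. Also $Q_{T'}=\prod_{v\in T'}q_v^{j'}$. Dividing these products and using data processing, we obtain
$$\mathrm{KL}(Q_T\|R_T)\le\mathrm{KL}(Q_{T'}\|R_{T'})=C_{j'}-C_j\le m/\ell .$$
The pair $R,R'$ satisfies the conditions of Lemma 3. Hence $\log H(R_T\|R'_T)\le\beta\eta m/2$, and in particular $R_T\ll R'_T$.

Recall the variational inequality
$$\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f. \tag{7}$$
Applying it with $\mu=Q_T$, $\nu=R_T$, and $f=\beta\log(R_T/R'_T)$ gives
$$\mathrm{KL}(Q_T\|R'_T)\le\Big(1+\frac1\beta\Big)\mathrm{KL}(Q_T\|R_T)+\frac1\beta\log H(R_T\|R'_T)\le\eta m .$$

The distributions $R'$ and $P'$ differ only in the rules of $A_j$, and these rules are functions of $T$. Therefore $R'_T/P'_T=\prod_{v\in A_j}q^j_v/p_v$ on the support of $Q_T$. It follows that
$$\mathrm{KL}(Q_T\|P'_T)=\mathrm{KL}(Q_T\|R'_T)+C_j\le\eta m+\mathrm{KL}(Q\|P).$$
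Since $\Phi$ is a function of $T$, (7) and (5) yield
$$\log Z'\ge\mathbb E_Q\Phi-\mathrm{KL}(Q_T\|P'_T)\ge\log Z-\eta m .$$
Exchanging $P$ and $P'$ completes the proof. □

For $m$ observations in a damped network, the function $\Phi$ in (2) reads $O(m)$ nodes and has range $O(m)$. Their log-probability is therefore determined to within $\eta m$ by ancestors at bounded depth.

### D. A Coarse Estimate

*Lemma 5:* Under either hypothesis of Theorem 2, for every $\gamma\in(0,1]$ we can estimate $\log Z$ in (2) to within $\gamma W+O(1)$, with probability at least $3/4$, in time $O(e^{\gamma W})$ times a fixed polynomial in $N$.

*Proof:* If $W\le1$, output zero. Otherwise let $M=\lceil W/\gamma\rceil$ and $\tau=W/M\le\gamma$. Draw $M$ independent indices $I_t$, choosing $i$ with probability $w_i/W$. Put
$$\tilde\Phi=\tau\sum_{t=1}^M\phi_{I_t}/w_{I_t}\in[0,W],\qquad\tilde Z=\mathbb E_P\,e^{\tilde\Phi}.$$
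For each configuration, $\tilde\Phi$ has mean $\Phi$. Hoeffding's lemma bounds the means of both $e^{\tilde\Phi-\Phi}$ and $e^{\Phi-\tilde\Phi}$ by $e^{\gamma W/8}$. With $Q=Pe^\Phi/Z$, we have
$$\tilde Z/Z=\mathbb E_Q\,e^{\tilde\Phi-\Phi},\qquad Z/\tilde Z\le\mathbb E_Q\,e^{\Phi-\tilde\Phi}.$$
By Markov's inequality, $|\log(\tilde Z/Z)|\le\gamma W/8+\log20$ with probability at least $0.9$.

The function $\tilde\Phi$ reads a set $A_0$ of at most $m=(k+1)M$ nodes, and $W\le m\le2(k+1)W/\gamma$. Apply Theorem 4 with $\eta=\gamma^2/(8k+8)$, and replace each node outside $A_d$ by a constant root. This changes $\log\tilde Z$ by at most $\gamma W/4$.

The resulting expectation is $e^WY$, where
$$Y=\sum_{x_{A_d}}\ \prod_{v\in A_d}p_v\ \prod_{t=1}^M e^{-\tau(1-\phi_{I_t}/w_{I_t})}.$$
Let $s=2(k+1)^dm=O(W)$. This sum has at most $s$ variables and at most $s$ factors, and $Y\ge e^{-W}\ge e^{-s}$.

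Under the treewidth hypothesis, variable elimination computes $Y$ in $2^{o(s)}$ operations, because each factor lies within one family of the original network. Under (S), apply Lemma 6 with a constant $\alpha$ so small that $\alpha s\le\gamma W/2$. □

*Lemma 6:* Assume (S), and fix $\alpha>0$. Let $Y=\sum_x\prod_af_a(x)\ge e^{-s}$ have at most $s$ binary variables and at most $s$ factors. Suppose each factor takes values in $[0,1]$ and reads at most $k+1$ variables. Then $\log Y$ can be estimated to within $\alpha s+O(1)$, with probability at least $0.9$, in time $O(e^{\alpha s})$ times a fixed polynomial in the input length.

*Proof:* Let $\tau=\alpha/3$, and call $-\log f$ the *cost* of a table entry $f$. Cap all costs at $2s$. The new sum $\bar Y$ satisfies $Y\le\bar Y\le Y+2^se^{-2s}\le2Y$.

Next round each cost down to the grid $\{0\}\cup\{\tau(1+\tau)^i:i\ge0\}$, obtaining a sum $\hat Y\ge\bar Y$. A configuration of total cost $z$ now has cost at least $z/(1+\tau)-\tau s$. Hölder's inequality and $\bar Y\ge e^{-s}$ give
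$$\hat Y\le e^{\tau s}\,2^{\tau s}\,\bar Y^{1/(1+\tau)}\le e^{3\tau s}\,\bar Y .$$

There are $O(\log s)$ rounded costs. The *type* of a configuration lists how many entries of each cost it selects. The type determines the weight, and there are $2^{O(\log^2s)}$ types.

Membership in a type is tested by a circuit of size $O(s)$: use a constant-size indicator for each entry, and a linear-size counter for the entries of each cost. One variable per gate turns this circuit into a 3-CNF formula with $O(s)$ variables and the same number of solutions. By Section II-C and the use of medians, we can count all types within a factor 2 in the stated time. This estimates $\hat Y$ within a factor 2. □

### E. Analysis of the Run Time

It remains to refine the coarse estimate. Sinclair and Jerrum [18] do this for self-reducible problems with a random walk on a tree. We use a splitting estimator, related to [1], whose analysis is short.

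*Proof of Theorem 2:* For an assignment $y$ to an initial segment of the nodes, let $V(y)$ be the expectation (2) after those nodes are replaced by constant roots with values $y$. This network is still damped. Moreover,
$$V(\emptyset)=Z,\qquad V(y)=\sum_{a}P(a\mid y)V(ya).$$
The median of $O(n)$ runs of Lemma 5 gives an estimate $\hat V(y)$ within a factor $\Gamma=O(e^{\gamma W})$ of $V(y)$, except with probability $2^{-n-6}$. We compute each estimate when it is first needed and store it. We may thus condition on all the estimates being accurate. On complete assignments we set $\hat V=V$.

Start one particle at $\emptyset$. For $a=0,1$, each particle at $y$ independently places at $ya$ a number of particles with mean
$$P(a\mid y)\,\hat V(ya)/\hat V(y),$$
obtained by rounding this mean randomly to an adjacent integer. The expected number of particles at any level is
$$\sum_yP(y)\hat V(y)/\hat V(\emptyset)\le\Gamma^2 .$$

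Let $M_i$ be the sum of $V(y)/\hat V(y)$ over the particles at level $i$. The recursion for $V$ shows that $M_i$ is a martingale. Its initial value is $Z/\hat V(\emptyset)\ge1/\Gamma$, and $M_n$ is the number of particles at the last level. Each particle adds at most $\Gamma^2/2$ to the conditional variance of the next step. Hence $\operatorname{Var}M_n\le n\Gamma^4/2$.

Thus $\hat V(\emptyset)M_n$ is an unbiased estimate of $Z$ with relative variance at most $n\Gamma^6/2$. By Chebyshev's inequality, the average of $O(n\Gamma^6\epsilon^{-2})$ runs has relative error at most $\epsilon/4$ with high constant probability. These runs use $O(n^2\Gamma^8\epsilon^{-2})$ particles in expectation, and we abort at a large constant multiple of that bound. The total time is $O(e^{9\gamma W})$ times a fixed polynomial. Replace $\gamma$ by $\gamma/9$. □

## IV. Complexity Results

We now show that the condition $\kappa<1$ cannot be relaxed to any constant above one unless $\sigma=0$. Theorem 7 does not use (S).

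*Theorem 7:* For all parameters, $c(k,\Lambda,\kappa)\le\sigma$. If $k\ge3$, and $\kappa\in(1,2]$ and $\Lambda>1+8/(\kappa-1)$ are rational, then
$$c(k,\Lambda,\kappa)\ \ge\ \sigma\sqrt{1-\frac{8}{(\kappa-1)(\Lambda-1)}}\ .$$
Consequently, $c(k,\Lambda,\kappa)\to\sigma$ as $\Lambda\to\infty$, for every $\kappa>1$ and $k\ge3$.

### A. An Upper Bound on the Exponent

*Lemma 8:* $c(k,\Lambda,\kappa)\le\sigma$.

*Proof:* The argument is in the style of Stockmeyer [19]. Form (2), draw a configuration from $P$, and accept with probability $e^{\Phi-W}$. A circuit of polynomial size performs this experiment on a random seed. With enough precision, its acceptance probability $p$ is within a factor $1+\epsilon$ of $Z/\mathcal D^*\ge1/\mathcal D^*$.

Generate pairwise independent seeds as the successive values of a random affine function over a large binary field. Let $I$ be the index of the $t$th accepted seed, where $t$ is a large multiple of $\epsilon^{-2}$. Apply Chebyshev's inequality to the numbers accepted among the first $\lfloor(1-\epsilon)t/p\rfloor$ and the first $\lceil(1+\epsilon)t/p\rceil$ seeds. With high constant probability, $t/I=(1\pm O(\epsilon))p$ and $I=O(t\mathcal D^*)$.

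Binary search finds the first $t$ accepted indices with polynomially many satisfiability tests. Each tested circuit has polynomial size and $\log_2(t\mathcal D^*)+O(1)$ inputs. □

### B. A Lower Bound on the Exponent

Write node values as $\pm1$. The *response* $F(a)$ of a table $K$ is its mean output when its inputs are independent with mean $a$. Call $K$ *restoring* if $F$ is odd, increasing, and strictly concave on $[0,1]$, with $F'(0)>1$ and $F(1)<1$. Then $F$ has a unique fixed point $a_*\in(0,1)$, and its iterates converge to $a_*$ uniformly on compact subsets of $(0,1]$.

A *$K$-node* applies $K$ to literals of earlier nodes, with repetitions allowed. Negating or identifying inputs increases neither $\lambda_i$ nor $\kappa_i$.

The next construction uses von Neumann's multiplexing [21] with random wiring; see also [11], [14].

*Lemma 9:* Fix a restoring table $K$, a tolerance $0<\zeta\le a_*/6$, and $\lambda'>1$. A randomized polynomial-time procedure maps a circuit with $r$ inputs and $S\ge r$ NAND gates to a network of roots, $K$-nodes, and $b=O(r+\log S)$ designated leaves. Each leaf has $\lambda_i=\lambda_0\le\lambda'$, where
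$$\lambda_0^{\,b}=O\big(2^{r/(a_*-\zeta)}\big).$$
With probability at least $0.9$, any factor-2 estimate of the probability that all these leaves equal $1$ decides whether the circuit is satisfiable.

*Proof:* A *bundle* is a list of literals, and its value is their average. A *round* turns a bundle into a new bundle of $b$ $K$-nodes, each of whose inputs is drawn independently and uniformly from the old bundle. Over both wiring and noise, if the old value is $a$, the new nodes are independent with mean $F(a)$. The round *fails* if the new value differs from $F(a)$ by more than $\zeta'$. This has probability at most $2e^{-b\zeta'^2/2}$.

Choose $t$ so that $F^t$ maps $[a_*/6,1]$ to within $\zeta/2$ of $a_*$. By uniform continuity, we can choose $\zeta'$ so that $t$ successful rounds map this interval to within $\zeta$ of $a_*$. The same holds with signs reversed. Call these $t$ rounds a *restoration*.

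Create a uniform root for each circuit input and one root that is constantly $1$. Restore each of them, viewed as a bundle of one literal. For a NAND gate, concatenate the negations of its two input bundles with the restored constant bundle, and restore the result. If no round has failed, the concatenation has the correct sign and magnitude at least $a_*/3-\zeta\ge a_*/6$. By induction, the value $a$ of the output bundle is then within $\zeta$ of $\pm a_*$, with the sign of the circuit's output.

Let $W_0=(r+3)(\log2)/(a_*-\zeta)$. There are at most $3St$ rounds. Choose $b=O(r+\log S)$ so that $b\log\lambda'\ge W_0+1$, and so that for each input the probability of any failure is at most $2^{-r}e^{-W_0-1}/100$. Choose a rational $\lambda_0$ with $W:=b\log\lambda_0\in[W_0,W_0+1]$. Sum over the inputs and apply Markov's inequality. With probability at least $0.9$, the wiring is such that every input has failure probability at most $e^{-W}/10$. Fix such a wiring.

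Attach to each node of the output bundle a leaf that copies it with probability $\lambda_0/(1+\lambda_0)$ and negates it otherwise. All leaves equal $1$ with probability
$$(1+\lambda_0)^{-b}\,e^{W/2}\;\mathbb E\,e^{Wa/2}.$$
If the circuit is satisfiable, the expectation is at least $0.9\cdot2^{-r}e^{W(a_*-\zeta)/2}$. If it is not, the expectation is at most $1.1\,e^{-W(a_*-\zeta)/2}$. The ratio of these bounds exceeds 6. □

*Proof of Theorem 7:* Lemma 8 gives the upper bound. For the lower bound, let $\alpha=(\kappa-1)/2$. Let $K$ copy its first input with probability $1-\alpha$ and take the majority of its three inputs with probability $\alpha$. It then flips the result with probability $1/(\Lambda+1)$.

This table has $\lambda_i=\Lambda$, and Lemma 1(b) gives $\kappa_i\le1+2\alpha=\kappa$. Its response is
$$F(a)=\frac{\Lambda-1}{\Lambda+1}\Big(a+\frac\alpha2(a-a^3)\Big).$$
Hence it is restoring, with $a_*^2=1-8/((\kappa-1)(\Lambda-1))$.

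In the network of Lemma 9, query the designated leaves and exempt all other nodes. Then $\mathcal D^*=\lambda_0^b$. A RAS with exponent $c$ decides satisfiability in time $2^{cr/(a_*-\zeta)}S^{O(1)}$. Thus $c\ge(a_*-\zeta)\sigma$, and we let $\zeta\to0$. The final assertion follows because $c(k,\Lambda,\kappa)$ is nondecreasing in its arguments. □

The lower bound also holds for single-node queries. The probability in Lemma 9 is a product of $b$ such inferences, one for each leaf given the preceding leaves. With the later leaves deleted, each has $\mathcal D^*\le\lambda_0^b$.

### C. Uniformly Weak Dependencies

*Corollary 10:* Fix $k$ and $\lambda>1$, and put $\theta=(\lambda-1)/(\lambda+1)$. Consider networks with indegree at most $k$, all $\lambda_i\le\lambda$, and $m$ instantiated nodes.

(a) If $k\theta^2<1$ and (S) holds, then for every $\gamma>0$ there is a RAS with run time $O(2^{\gamma m}(N/\epsilon)^C\log(2/\delta))$.

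(b) If $k$ is odd and $k\theta^2>\pi/2$, such schemes exist for every $\gamma>0$ only if $\sigma=0$.

*Proof:* For (a), Lemma 1(a) allows us to exempt every uninstantiated node, with $\Lambda=\lambda$ and $\kappa=k\theta^2$. Then $\mathcal D^*\le\lambda^m$, and Theorem 2 applies.

For (b), decrease $\lambda$ slightly to make it rational. Let $K$ take the majority of $k$ inputs and flip it with probability $1/(\lambda+1)$, as in [11]. Its response is odd, has $F(1)=\theta<1$, and satisfies
$$F'(a)=\theta\,k\binom{k-1}{(k-1)/2}2^{1-k}(1-a^2)^{(k-1)/2}.$$
Wallis's inequality gives $F'(0)\ge\theta\sqrt{2k/\pi}>1$, so $K$ is restoring. Lemma 9 with $\lambda'=\lambda$ gives $m=O(r+\log S)$. Satisfiability is then decided in time $2^{O(\gamma r)}S^{O(1)}$ for every $\gamma>0$. □

## V. Conclusion

Given (S), the exponent of the reduced dependence value is zero below effective indegree one. Above one, it approaches the exponent of circuit satisfiability as the dependence bound grows. The exponent therefore jumps at one unless $\sigma=0$. In the setting of Corollary 10(a), any constant multiple of $\log n$ observations can be handled in a polynomial time whose degree does not depend on that constant.

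Several questions remain. We do not treat $\kappa=1$, and Corollary 10 leaves a gap between $1$ and $\pi/2$. The proof uses bounded indegree to keep the set of near ancestors small. Finally, our proof of Theorem 4 gives depth $e^{O(1/\eta)}$, so the constants in the algorithm are far too large for practical use.
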